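# A Short Proof of the Joint Scaling Limit for Subsampling Markov Chain Monte Carlo in Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

SGLD–Gibbs fits a latent variable model by alternating stochastic gradient Langevin steps with Gibbs updates on a minibatch. Wang and Huggins (2026) showed that, after rescaling, the global parameter and a fixed latent variable converge to an Ornstein–Uhlenbeck process and an independent jump process. However, their proof requires a uniform expansion of the joint generator, with a tail estimate and six error terms. We give a short pathwise proof. We draw an approximation to the entire latent path before the algorithm starts, and show that the global parameter has the same limit given this information. Independence then requires no estimate of cross terms, and the only functional limit theorem we use is the martingale central limit theorem. The argument also needs fewer moments and allows larger minibatches.

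## 1. Introduction

Stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) makes approximate Bayesian inference feasible on large datasets by reading only a minibatch at each iteration. In a latent variable model, the required gradients can be estimated by resampling the latent variables of that minibatch. The resulting algorithm is called *SGLD–Gibbs*. Wang and Huggins (2026) derive tuning rules for it from a joint scaling limit, in which the global parameter follows a diffusion and a fixed latent variable is refreshed at the times of an independent Poisson process. However, the proof of this limit is long, and its hardest part is to show that the interaction between the two components vanishes.

In this work, we obtain the independence by construction. On the time scale of the limit, the algorithm visits the first observation only $O_P(1)$ times, and each visit barely moves the global parameter. We therefore fix the visit times and proposed latent values in advance. All other iterations are SGLD–Gibbs steps on the remaining $n-1$ observations, and the martingale central limit theorem applies to them.

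### 1.1 Related Work and Alternative Approaches

The theorem is due to Wang and Huggins (2026), and theirs is the only earlier proof we know. It extends the generator argument that Negrea et al. (2023) gave for models without latent variables. We follow both papers in fixing the data along subsequences and in using moments to bound the largest gradient.

Comparing a stochastic approximation algorithm with a linear recursion driven by martingale noise is a classical technique (Polyak and Juditsky, 1992; Kushner and Yin, 2003). Linear comparisons also underlie the quantitative Ornstein–Uhlenbeck approximations of Wang et al. (2025) and Keslin and Wu (2026). Mendes (2026) applies a martingale central limit theorem, conditionally on the data, to averaged iterates with simulated latent variables. These results do not describe the path of a latent variable.

Our other ingredients are also classical. They are Fisher's identity (see Louis, 1982), maximal coupling (Lindvall, 1992), and the change-of-measure argument behind Rényi's mixing limit theorems (Rényi, 1958; Aldous and Eagleson, 1978). That a sum is asymptotically independent of a few rare terms is familiar from extreme value theory (e.g., Hsing, 1995). Our contribution is a construction of SGLD–Gibbs to which these tools apply directly.

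## 2. Preliminaries and Problem Setup

This section fixes the model, the algorithm, and the scaling, all of which follow Wang and Huggins (2026).

### 2.1 Latent Variable Models

The observations $X_1,X_2,\dots$ are i.i.d. from a distribution that need not belong to the model. The model has a positive joint density $p(X,z\mid\theta)$ and a prior $\pi_0$ on $\theta\in\mathbb R^d$. The latent variable $z$ takes values in a Polish space $\mathcal Z$ with a $\sigma$-finite reference measure $dz$. We write
$$\ell(\theta;X):=\log\int p(X,z\mid\theta)\,dz.$$
Let $\hat\theta=\hat\theta^{(n)}$ satisfy $\sum_{i\le n}\nabla\ell(\hat\theta;X_i)=0$, and let $\theta^\star$ be its limit in probability.

### 2.2 SGLD with Gibbs Updates

Iteration $k$ draws a minibatch $I_k=(I_k(1),\dots,I_k(b))$ with i.i.d. uniform entries in $\{1,\dots,n\}$ and then makes two updates.

**(i) Latent variables.** Each index $i$ occurring in $I_k$ receives an independent draw $z_{i,k+1}\sim p(\cdot\mid X_i,\theta_k)$. For all other indices, $z_{i,k+1}=z_{i,k}$.

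**(ii) Global parameter.** With step size $h$, inverse temperature $\beta\in(0,\infty]$, positive definite preconditioner $\Gamma$, and an independent standard Gaussian vector $\xi_k$,
$$
\theta_{k+1}=\theta_k+\frac h2\Gamma\Big(\frac1n\nabla\log\pi_0(\theta_k)+\frac1b\sum_{j=1}^b\nabla_\theta\log p\big(X_{I_k(j)},z_{I_k(j),k+1}\mid\theta_k\big)\Big)+\sqrt{\frac h\beta}\,\Gamma^{1/2}\xi_k .
$$

### 2.3 Scaling of the Tuning Parameters

For $\mathfrak h,\mathfrak t>0$ and $\mathfrak b\in[0,1]$, take
$$h=c_hn^{-\mathfrak h},\qquad b=\lfloor c_bn^{\mathfrak b}\rfloor,\qquad \beta=c_\beta n^{\mathfrak t}.$$
When $\mathfrak b=0$ we take $c_b$ to be the integer $b$. Time and space are rescaled by
$$\alpha:=n^{\mathfrak h},\qquad w:=n^{\mathfrak w},\qquad\text{where } \mathfrak w:=\tfrac12\min\{\mathfrak h+\mathfrak b,\mathfrak t\}.$$

## 3. Main Results

We define the objects in the limit, state the theorem, and outline the argument. The assumptions are in Appendix A and the complete proof is in Appendix B.

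### 3.1 Scaling-limit objects and information matrices

The rescaled processes are
$$\vartheta^{(n)}_t:=w\big(\theta_{\lfloor\alpha t\rfloor}-\hat\theta\big),\qquad \zeta^{(n)}_t:=z_{1,\lfloor\alpha t\rfloor}.$$
With $a^{\otimes2}=aa^\top$ and $\nabla^{\otimes 2}$ the Hessian, the information matrices are
$$
J_\star:=-\mathbb E\,\nabla^{\otimes2}\ell(\theta^\star;X_1),\qquad
\widetilde I_\star:=\mathbb E\int\big[\nabla_\theta\log p(X_1,z\mid\theta^\star)\big]^{\otimes2}p(z\mid X_1,\theta^\star)\,dz .
$$
We write $\mathbb D(E)$ for the Skorokhod space of $E$-valued paths on $[0,\infty)$. All laws and independence statements in the theorem are conditional on the data. Weak convergence *in probability* means that the Prokhorov distance between these conditional laws tends to zero in probability.

### 3.2 Joint scaling limit for global and latent parameters

**Theorem 3.1** (Joint scaling limit of SGLD–Gibbs; cf. Wang and Huggins, 2026, Theorem 3.1). *Suppose that Assumptions A.1–A.4 hold.*

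1. *If $\mathfrak w<1$ and $\vartheta^{(n)}_0\Rightarrow\vartheta_0$ in probability, then $\vartheta^{(n)}\Rightarrow\vartheta$ in $\mathbb D(\mathbb R^d)$ in probability, where*
$$d\vartheta_t=-\tfrac12B\vartheta_t\,dt+\sqrt A\,dW_t,\qquad B=c_h\Gamma J_\star,$$
$$A=\frac{c_h}{c_\beta}\Gamma\,\mathbf 1\{\mathfrak t\le\mathfrak h+\mathfrak b\}+\frac{c_h^2}{4c_b}\Gamma\widetilde I_\star\Gamma^\top\mathbf 1\{\mathfrak h+\mathfrak b\le\mathfrak t\}.$$

2. *If $\mathfrak h+\mathfrak b\le1$ and $(\vartheta^{(n)}_0,\zeta^{(n)}_0)\Rightarrow(\vartheta_0,\zeta_0)$ in probability, then $(\vartheta^{(n)},\zeta^{(n)})\Rightarrow(\vartheta,\zeta)$ in $\mathbb D(\mathbb R^d\times\mathcal Z)$ in probability. Here $\zeta$ is the pure-jump process with generator*
$$(\mathcal Lf)(z)=\lambda\int\{f(z')-f(z)\}\,p(z'\mid X_1,\theta^\star)\,dz',\qquad\lambda=c_b\mathbf 1\{\mathfrak h+\mathfrak b=1\}.$$
*The initial pair, the Brownian motion $W$, and the marked Poisson process driving $\zeta$ are mutually independent. In particular, $\vartheta$ and $\zeta$ are independent whenever $\vartheta_0$ and $\zeta_0$ are.*

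### 3.3 Comparison with the original statement

**Assumptions.** Ours are implied by those of Wang and Huggins (see Appendix A.1). In their recommended regime $\mathfrak h+\mathfrak b=\mathfrak t=1$, their conditions force $\mathfrak b<1/4$, whereas ours allow $\mathfrak b<1/2$. For a fixed batch size in that regime, they require more than six moments of the gradient envelope and we require two.

**The indicators in $A$.** These are interchanged in the original statement. The order above is the one given by the variance calculation in their Appendix B.6 and by Theorem 1 of Negrea et al. (2023). The two versions agree when $\mathfrak t=\mathfrak h+\mathfrak b$.

**Implicit conditions.** The conditions on the initial values are necessary for the conclusion, and we have made them explicit. The condition $\mathfrak w<1$ is used in the original proof (their Appendix B.3) and is automatic for the joint limit, where $\mathfrak w\le1/2$.

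It cannot be dropped from statement 1. Take a one-point latent space, the model $\mathcal N(\theta,1)$, data from $\mathcal N(0,1)$, and the prior $\mathcal N(1,1)$. Let $\Gamma=b=1$, $h=n^{-3}$ and $\beta=n^2$, so that $\mathfrak w=1$. The conditional mean $m_k$ of $w(\theta_k-\hat\theta)$ obeys
$$m_{k+1}=m_k+\tfrac h2\{1-\hat\theta-(1+1/n)m_k\},$$
and each step adds variance $O(h)$. Started at $0$, $\vartheta_t^{(n)}$ thus has bounded variance and mean tending to $1-e^{-t/2}$, whereas $\vartheta_t$ is centered.

### 3.4 Proof sketch of Theorem 3.1

After computing the moments of a single step (Lemma B.1), we proceed in three parts.

In Part 1, we draw in advance the iterations that visit observation 1, along with a proposed latent value from $p(\cdot\mid X_1,\theta^\star)$ for each. These form an idealized latent path, which is known at time zero and converges to $\zeta$.

In Part 2, we use the algorithm's noise to drive a linear recursion. Up to an integrating factor this recursion is a martingale, so it converges to $\vartheta$. The limiting noise is independent of whatever is known at time zero, including the idealized latent path.

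In Part 3, we compare the algorithm with these two processes. The global parameter incurs $O(\alpha)$ errors of size $o(1/\alpha)$ and $O_P(1)$ errors of size $o_P(1)$. The latent variable equals its idealized version with probability tending to one.

## 4. Discussion and Future Work

The independence in Theorem 3.1 follows from two facts: visits to a given observation are rare, and single steps are small. Using them directly removes the Taylor expansion of the joint generator, its gradient and Hessian cross terms, and the estimate far from $\hat\theta$. The latent space also need not be locally compact.

Like the original proof, ours assumes exact Gibbs draws and derivative bounds that are uniform in the latent variable, and it gives no rate of convergence. If the Gibbs draw were replaced by a Markov transition from the previous latent value, the gradient estimate would in general be biased, and a further averaging argument would be needed.

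## References

Aldous, D. J. and Eagleson, G. K. On mixing and stability of limit theorems. *Annals of Probability*, 6(2):325–331, 1978.

Ethier, S. N. and Kurtz, T. G. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

Hsing, T. On the asymptotic independence of the sum and rare values of weakly dependent stationary random variables. *Stochastic Processes and their Applications*, 60(1):49–63, 1995.

Keslin, J. and Wu, W. B. Strong Gaussian approximation of constant learning rate SGD: Bias and trajectory inference. arXiv:2610.14567, 2026.

Kushner, H. J. and Yin, G. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

Lindvall, T. *Lectures on the Coupling Method*. Wiley, 1992.

Louis, T. A. Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 44(2):226–233, 1982.

Mendes, E. F. Inference at a computational budget for integrated likelihood models. arXiv:2612.23338, 2026.

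Negrea, J., Yang, J., Feng, H., Roy, D. M., and Huggins, J. H. Tuning stochastic gradient algorithms for statistical inference via large-sample asymptotics. arXiv:2207.12395, 2023.

Polyak, B. T. and Juditsky, A. B. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855, 1992.

Rényi, A. On mixing sequences of sets. *Acta Mathematica Academiae Scientiarum Hungaricae*, 9:215–228, 1958.

Wang, X. and Huggins, J. H. Large-scale uncertainty quantification for latent variable models using subsampling Markov chain Monte Carlo. arXiv:2606.00309, 2026.

Wang, X., Kasprzak, M. J., Negrea, J., Bourguin, S., and Huggins, J. H. Quantitative error bounds for scaling limits of stochastic iterative algorithms. arXiv:2501.12212, 2025.

Welling, M. and Teh, Y. W. Bayesian learning via stochastic gradient Langevin dynamics. In *ICML*, pp. 681–688, 2011.

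## A. Preliminaries for Proof of Main Result

### A.1 Assumptions

Let $g_i(\theta,z):=\nabla_\theta\log p(X_i,z\mid\theta)$, and let $\mathbb E_{i,\theta}$ denote integration over $z$ against $p(z\mid X_i,\theta)$. Define the envelopes
$$G_i:=\sup_z\|g_i(\theta^\star,z)\|,\qquad L_i:=\sup_{\theta,z}\|\nabla_\theta g_i(\theta,z)\|.$$

**Assumption A.1.** The gradient $\nabla\log\pi_0$ is Lipschitz, and $\log p(X,z\mid\cdot)$ is $C^2$ for all $X$ and $z$.

**Assumption A.2.** The exponent $\gamma:=\mathfrak h-\mathfrak w$ is positive, and $\mathbb E\,G_1^{1/\gamma}<\infty$.

**Assumption A.3.** For some $q\in[0,\mathfrak w]$, we have $n^q\|\hat\theta-\theta^\star\|\to0$ in probability and $\mathbb E\,L_1^{1/(\gamma+q)}<\infty$.

**Assumption A.4.** For each $R<\infty$, the following limits hold in probability, uniformly over $\|\theta-\hat\theta\|\le R/w$:
$$\frac1n\sum_{i=1}^n\nabla^{\otimes2}\ell(\theta;X_i)\to-J_\star,\qquad \frac1n\sum_{i=1}^n\mathbb E_{i,\theta}\big[g_i(\theta,z)^{\otimes2}\big]\to\widetilde I_\star .$$

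Wang and Huggins impose A.2 and A.3 with the smaller number $\gamma-\mathfrak h/3$ in place of $\gamma$, and hence require higher moments. Their Assumptions A.4 and A.5 give our A.4. Their Assumption A.6, on continuity of the conditional density, is not needed.

### A.2 Technical Lemmas

**Proposition A.5** (Martingale functional central limit theorem; Ethier and Kurtz, 1986, Theorem 7.1.4). *Let $\alpha=\alpha_n\to\infty$. For each $n$, let $(\mathcal F_k)_{k\ge0}$ be a filtration, and let $D_k$ be $\mathcal F_{k+1}$-measurable random vectors in $\mathbb R^d$ with finite third moments and $\mathbb E[D_k\mid\mathcal F_k]=0$. Suppose that, for a continuous deterministic matrix function $C$ and every $t\ge0$,*
$$\sum_{k<\lfloor\alpha t\rfloor}\mathbb E[D_k^{\otimes2}\mid\mathcal F_k]\to C(t)\ \text{ in probability},\qquad\sum_{k<\lfloor\alpha t\rfloor}\mathbb E\|D_k\|^3\to0.$$
*Then $M^{(n)}_t:=\sum_{k<\lfloor\alpha t\rfloor}D_k$ converges weakly in $\mathbb D(\mathbb R^d)$ to the continuous centered Gaussian process $M$ with independent increments and $\operatorname{Cov}M_t=C(t)$.*

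In place of the third-moment condition, the cited theorem asks that the expected maxima of $\|D_k\|^2$ and of $\|\mathbb E[D_k^{\otimes 2}\mid\mathcal F_k]\|$ over $k<\lfloor\alpha t\rfloor$ tend to zero. By Jensen's inequality, both are at most $(\sum_{k<\lfloor\alpha t\rfloor}\mathbb E\|D_k\|^3)^{2/3}$.

**Lemma A.6.** *In the setting of Proposition A.5, let $Y_n$ be $\mathcal F_0$-measurable elements of a Polish space with $Y_n\Rightarrow Y$. Then $(Y_n,M^{(n)})\Rightarrow(Y,M)$, with $Y$ and $M$ independent.*

*Proof.* Let $\phi$ be continuous with values in $[1,2]$, and reweight the probability measure by $\phi(Y_n)/\mathbb E\phi(Y_n)$. This density is $\mathcal F_0$-measurable, so conditional expectations given $\mathcal F_k$ do not change. It is also at most $2$, so the hypotheses of Proposition A.5 still hold. Hence, for every bounded continuous $\psi$,
$$\mathbb E[\phi(Y_n)\psi(M^{(n)})]\to\mathbb E\phi(Y)\,\mathbb E\psi(M).$$
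By linearity this extends to all bounded continuous $\phi$. The pairs are tight because their marginals are, and the display identifies every subsequential limit. ∎

### A.3 Reduction to a fixed data sequence

If $V_i\ge0$ are i.i.d. and integrable, the Borel–Cantelli lemma gives $V_n/n\to0$, and hence $\max_{i\le n}V_i=o(n)$, almost surely. Therefore, almost surely, all the envelopes are finite and
$$\max_{i\le n}G_i=o(n^\gamma),\qquad\max_{i\le n}L_i=o(n^{\gamma+q}).\tag{1}$$

To prove convergence in probability, it suffices to find within any subsequence a further one along which convergence is almost sure. By a diagonal argument, choose it so that the limits in A.3, in A.4 for integer $R$, and for the initial laws hold almost surely. Fix a data sequence for which these limits and (1) hold. From now on, $n$ runs along this subsequence and all randomness comes from the algorithm.

## B. Proof of Main Theorem

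### B.1 Overview and notation

We prove both statements together. Note that $\mathfrak w<1$ in each. Let $U$ be the set of observations whose latent variables are not being followed:
$$U:=\{1,\dots,n\}\ \text{ for statement 1},\qquad U:=\{2,\dots,n\}\ \text{ for statement 2}.$$
Write $\nu_\theta:=p(\cdot\mid X_1,\theta)$ and $\nu_\star:=\nu_{\theta^\star}$, and set
$$x_k:=w(\theta_k-\hat\theta),\qquad Q:=e^{-B/(2\alpha)},\qquad\kappa:=\frac{wh}2=\frac{c_h}2n^{-\gamma},\qquad\sigma:=w\sqrt{h/\beta}.$$
One step from $\theta=\hat\theta+x/w$, with minibatch $I$ and refreshed latent values $z_i$, moves $x$ to
$$x'=x+\frac\kappa n\Gamma\nabla\log\pi_0(\theta)+\kappa\Gamma\bar g+\sigma\Gamma^{1/2}\xi,\qquad\bar g:=\frac1b\sum_{j=1}^bg_{I(j)}(\theta,z_{I(j)}).\tag{2}$$
The definition of $\mathfrak w$ gives
$$\alpha\sigma^2\to\frac{c_h}{c_\beta}\mathbf 1\{\mathfrak t\le\mathfrak h+\mathfrak b\},\qquad\frac{\alpha\kappa^2}b\to\frac{c_h^2}{4c_b}\mathbf 1\{\mathfrak h+\mathfrak b\le\mathfrak t\}.\tag{3}$$

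### B.2 One-step estimates

**Lemma B.1.** *There are $R_n\to\infty$ and $\varepsilon_n\to0$, with $\varepsilon_n\ge\alpha^{-1/2}$, such that the following hold whenever $\|x\|\le R_n$.*

*(a) For every minibatch and all latent values, $\|x'-Qx\|\le\varepsilon_n(1+\|\xi\|)$.*

*(b) For all $z$, $\nu_\theta(z)\ge(1-\varepsilon_n)\nu_\star(z)$.*

*(c) For an SGLD–Gibbs step whose minibatch entries are i.i.d. uniform on $U$,*
$$\|\mathbb Ex'-Qx\|+\|\operatorname{Cov}x'-A/\alpha\|+\mathbb E\|x'-\mathbb Ex'\|^3\le\varepsilon_n/\alpha .$$

*Proof.* It suffices to treat each fixed radius $R$, since we may then let $R_n$ grow slowly enough. All asymptotic estimates below are uniform over $\|x\|\le R$. On this set, $\|\theta-\theta^\star\|$ is both $o(1)$ and $O(n^{-q})$.

(a) The mean value inequality gives, for every $\theta\in\mathbb R^d$,
$$\sup_z\|g_i(\theta,z)\|\le G_i+L_i\|\theta-\theta^\star\|.\tag{4}$$
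For $\|x\|\le R$, (1) shows that the right side is $o(n^\gamma)$ uniformly in $i\le n$. So $\kappa\|\bar g\|$ is bounded by a deterministic $o(1)$. The prior term in (2) is $O(\kappa/n)=o(1/\alpha)$, because $w=o(n)$. Finally, $\sigma\to0$ and $x-Qx=O(1/\alpha)$.

(b) Fix $i$ and a ball around $\theta^\star$. By (4), $\log p(X_i,z\mid\cdot)$ has a Lipschitz constant $K$ on this ball that does not depend on $z$. Thus, for $\theta',\theta''$ in the ball,
$$p(X_i,z\mid\theta')\le e^{K\|\theta'-\theta''\|}\,p(X_i,z\mid\theta'').\tag{5}$$
Integrating over $z$ gives the same inequality for the marginal likelihood. Taking $i=1$, we obtain $\nu_\theta\ge e^{-2K\|\theta-\theta^\star\|}\nu_\star$.

(c) *Mean.* By (4) and (5), $\nabla_\theta p(X_i,z\mid\theta)$ is dominated, locally in $\theta$, by an integrable function of $z$. Differentiating under the integral gives Fisher's identity $\mathbb E_{i,\theta}\,g_i(\theta,z)=\nabla\ell(\theta;X_i)$. Hence
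$$\mu:=\mathbb E\bar g=\frac1{|U|}\sum_{i\in U}\nabla\ell(\theta;X_i).$$
Since $\hat\theta$ is a critical point, A.4 and the mean value inequality give $\frac wn\sum_{i\le n}\nabla\ell(\theta;X_i)=-J_\star x+o(1)$. The term $i=1$ contributes only $O(w/n)$, so $w\mu=-J_\star x+o(1)$ as well. By (2),
$$\mathbb Ex'=x-\frac{Bx}{2\alpha}+o(1/\alpha)=Qx+o(1/\alpha).$$

*Covariance.* Let $\Sigma:=|U|^{-1}\sum_{i\in U}\mathbb E_{i,\theta}[g_i^{\otimes2}]$. Then $\Sigma=\widetilde I_\star+o(1)$ by A.4, because the term $i=1$ is bounded by (4). Two terms of $\bar g$ are correlated only through the shared latent draw when their indices coincide, so
$$\operatorname{Cov}\bar g=\frac{\Sigma-\mu^{\otimes2}}b+\frac{b-1}{b\,|U|^2}\sum_{i\in U}\operatorname{Cov}_{i,\theta}(g_i)=\frac{\widetilde I_\star+o(1)}b+O(1/n).$$
Here we used $\mu=O(1/w)$ and $0\preceq\sum_{i\in U}\operatorname{Cov}_{i,\theta}(g_i)\preceq|U|\Sigma$. Since $\alpha\kappa^2/n=O(\kappa w/n)\to0$, (3) yields
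$$\alpha\operatorname{Cov}x'=\alpha\sigma^2\Gamma+\alpha\kappa^2\,\Gamma(\operatorname{Cov}\bar g)\Gamma^\top=A+o(1).$$

*Third moment.* We have $x'-\mathbb Ex'=\kappa\Gamma(\bar g-\mu)+\sigma\Gamma^{1/2}\xi$. The first summand is bounded by a deterministic $o(1)$ and has second moment $O(1/\alpha)$, so its third absolute moment is $o(1/\alpha)$. That of the second summand is $O(\alpha^{-3/2})$. ∎

### B.3 Part 1: Drawing the latent path first

For statement 1, run the algorithm as it stands, let $\mathcal F_k$ be generated by the initial state and the draws before iteration $k$, and put $H_k=\rho_n=0$. All references to the latent path below are then to be omitted.

For statement 2, the probability that a minibatch contains the index $1$ is
$$\rho_n:=1-(1-1/n)^b,\qquad\text{and}\qquad\alpha\rho_n\to\lambda.$$
Before starting the algorithm, draw $H_k\sim\mathrm{Bernoulli}(\rho_n)$ and $Z_k\sim\nu_\star$ for all $k\ge0$, independently of each other and of the initial state. Run iteration $k$ with fresh randomness and two modifications:

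- Draw $I_k$ conditioned to contain the index $1$ if $H_k=1$, and conditioned to avoid it if $H_k=0$.
- If $H_k=1$, *accept* $z_{1,k+1}=Z_k$ with probability $\min\{1,\nu_{\theta_k}(Z_k)/\nu_\star(Z_k)\}$. On rejection, draw $z_{1,k+1}$ from the density proportional to $(\nu_{\theta_k}-\nu_\star)_+$.

This does not change the law of the algorithm. Indeed, $(H_k,Z_k)$ is independent of the initial state and of all earlier iterations. After averaging over it, $I_k$ is uniform. Given any minibatch containing $1$, the draw $z_{1,k+1}$ then has density $\min\{\nu_{\theta_k},\nu_\star\}+(\nu_{\theta_k}-\nu_\star)_+=\nu_{\theta_k}$.

Let $\mathcal F_k$ be generated by the initial state, the *entire* sequence $(H_j,Z_j)_{j\ge0}$, and the draws before iteration $k$. Let $\bar\zeta^{(n)}$ be the path that $\zeta^{(n)}$ would follow if every proposal were accepted. It starts at $\zeta_0^{(n)}$ and moves to $Z_k$ at time $(k+1)/\alpha$ whenever $H_k=1$. Then
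$$(x_0,\bar\zeta^{(n)})\ \text{is $\mathcal F_0$-measurable},\qquad(x_0,\bar\zeta^{(n)})\Rightarrow(\vartheta_0,\zeta).\tag{6}$$

To see the convergence when $\lambda>0$, note that the waiting times are i.i.d. $\mathrm{Geometric}(\rho_n)/\alpha$, which converge in law to i.i.d. $\mathrm{Exponential}(\lambda)$ variables. The new values are i.i.d. from $\nu_\star$, and the waiting times, new values and initial state are mutually independent. A step path depends continuously in $\mathbb D(\mathcal Z)$ on its values and waiting times wherever the latter are positive with infinite sum, so the continuous mapping theorem applies. When $\lambda=0$, the probability of any refresh by time $T$ is at most $T\alpha\rho_n\to0$.

### B.4 Part 2: A linear recursion

Call iteration $k$ *ordinary* if $H_k=0$ and $\|x_k\|\le R_n$. This event belongs to $\mathcal F_k$. On it, the conditional law of $x_{k+1}$ given $\mathcal F_k$ is the law of $x'$ in Lemma B.1(c), with $x=x_k$. Define
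$$
\eta_k:=\begin{cases}x_{k+1}-\mathbb E[x_{k+1}\mid\mathcal F_k]&\text{if iteration $k$ is ordinary},\\ (A/\alpha)^{1/2}\xi_k&\text{otherwise}.\end{cases}
$$
In either case,
$$\mathbb E[\eta_k\mid\mathcal F_k]=0,\qquad\mathbb E[\eta_k^{\otimes2}\mid\mathcal F_k]=\frac{A+o(1)}\alpha,\qquad\mathbb E[\|\eta_k\|^3\mid\mathcal F_k]=o(1/\alpha),\tag{7}$$
with error bounds that are deterministic and uniform in $k$.

Set $y_0:=x_0$ and $y_{k+1}:=Qy_k+\eta_k$. Solving the recursion gives
$$y_{\lfloor\alpha t\rfloor}=Q^{\lfloor\alpha t\rfloor}\big(x_0+M^{(n)}_t\big),\qquad M^{(n)}_t:=\sum_{k<\lfloor\alpha t\rfloor}Q^{-k-1}\eta_k .$$
By (7) and convergence of Riemann sums, Proposition A.5 applies to $D_k=Q^{-k-1}\eta_k$, with $C(t)=\int_0^te^{sB/2}Ae^{sB^\top/2}ds$. Lemma A.6 and (6) then give
$$\big(x_0,\bar\zeta^{(n)},M^{(n)}\big)\Rightarrow(\vartheta_0,\zeta,M),\qquad M_t=\int_0^te^{sB/2}\sqrt A\,dW_s,$$
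where $W$ is independent of $(\vartheta_0,\zeta)$.

Now $Q^{\lfloor\alpha t\rfloor}\to e^{-tB/2}$ locally uniformly, and $e^{-tB/2}(\vartheta_0+M_t)$ is the Ornstein–Uhlenbeck process $\vartheta_t$. Therefore
$$\big(y_{\lfloor\alpha\,\cdot\rfloor},\bar\zeta^{(n)}\big)\Rightarrow(\vartheta,\zeta),\tag{8}$$
with the independence asserted in the theorem. Because $\vartheta$ is continuous, this convergence in $\mathbb D(\mathbb R^d)\times\mathbb D(\mathcal Z)$ also holds in $\mathbb D(\mathbb R^d\times\mathcal Z)$.

### B.5 Part 3: Comparison with the algorithm

Fix $T>0$, and let
$$N:=\lfloor\alpha T\rfloor,\qquad\tau:=\inf\{k:\|x_k\|>R_n\},\qquad e_k:=x_{k+1}-Qx_k-\eta_k .$$
Suppose $k<\tau$. If $H_k=0$, then $e_k=\mathbb E[x_{k+1}\mid\mathcal F_k]-Qx_k$, which has norm at most $\varepsilon_n/\alpha$ by Lemma B.1(c). If $H_k=1$, then Lemma B.1(a) and $\varepsilon_n\ge\alpha^{-1/2}$ give $\mathbb E[\|e_k\|\mid\mathcal F_k]\le c\,\varepsilon_n$ for a constant $c$. Since $x_k-y_k=\sum_{j<k}Q^{k-1-j}e_j$ and $\alpha\rho_n$ is bounded,
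$$\mathbb E\max_{k\le N\wedge\tau}\|x_k-y_k\|\le e^{T\|B\|/2}\,\mathbb E\sum_{k<N\wedge\tau}\|e_k\|\le e^{T\|B\|/2}\,T\varepsilon_n(1+c\,\alpha\rho_n)\to0.\tag{9}$$

On the event $\{\tau\le N\}$,
$$R_n<\|x_\tau\|\le\max_{k\le N}\|y_k\|+\max_{k\le N\wedge\tau}\|x_k-y_k\|.$$
The right side is bounded in probability by (8) and (9), while $R_n\to\infty$. Hence $\mathbb P(\tau\le N)\to0$, and (9) gives
$$\sup_{t\le T}\big\|\vartheta^{(n)}_t-y_{\lfloor\alpha t\rfloor}\big\|\to0\quad\text{in probability}.\tag{10}$$

Finally, $\zeta^{(n)}$ and $\bar\zeta^{(n)}$ agree until a proposal is rejected. By Lemma B.1(b), a rejection at an iteration $k<\tau$ has conditional probability at most $\varepsilon_nH_k$ given $\mathcal F_k$. Thus
$$\mathbb P\big(\zeta^{(n)}_t\ne\bar\zeta^{(n)}_t\text{ for some }t\le T\big)\le\mathbb P(\tau\le N)+T\alpha\rho_n\varepsilon_n\to0.\tag{11}$$

As $T$ is arbitrary, (10) and (11) show that the Skorokhod distance between $(\vartheta^{(n)},\zeta^{(n)})$ and the left side of (8) tends to zero in probability. The two therefore have the same weak limit. By the reduction in Appendix A.3, this proves Theorem 3.1. ∎
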